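# The Round Complexity of Federated Deep AUC Maximization for Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Guo, Xu, Ying and Yang showed that federated deep AUC maximization (FDAM) under the Polyak–Łojasiewicz (PL) condition can be done in a number of rounds that, up to logarithms, does not depend on the accuracy. We determine how far this guarantee can be improved. Suppose that the scoring model is $H$-smooth and that the pairwise square loss is $\mu$-PL, with minimum at most $P_*$. Reducing the loss gap from $\Delta$ to $\epsilon$ then takes
$$\int_\epsilon^\Delta\frac{d\delta}{\delta\,\log\big(1+\mu/(H\sqrt{P_*+\delta})\big)}$$
rounds, up to universal constants. The lower bound allows unlimited local computation and arbitrary messages of size subexponential in the number of parameters. Constant communication is therefore impossible for the loss: even when $P_*=0$, the optimal count is $\log_2\log(1/\epsilon)+O(1)$. The AUC score itself has a sharp threshold. An AUC of $1-\epsilon$ can be reached in a number of rounds independent of $\epsilon$ when $\epsilon\ge2P_*$. When $\epsilon<P_*$, no dimension-free number of rounds suffices, even if a minimizer of the loss ranks every pair correctly.

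## 1 Introduction

Hospitals that jointly train a detector for a rare disease face two difficulties. Their records must stay on site, and the measure they care about, the area under the ROC curve (AUC), compares positive and negative cases that may be stored at different sites. Each synchronization is costly, so the number of rounds is a basic measure of efficiency.

Yuan et al. [1] proposed CODASCA for this task. It minimizes the pairwise square loss in $\widetilde O(1/\mu)$ rounds under a $\mu$-PL condition, for arbitrarily heterogeneous data. They describe this complexity as constant and nearly optimal.

**Table 1.** Numbers of rounds for a sufficiently large constant initial gap and small $\epsilon$. Here $\tau=\mu/H\le1$, and $P_*$ bounds the optimal loss. The last four rows cover arbitrary protocols.

| Result | Goal | Rounds |
|---|---|---|
| CODASCA [1] | loss gap $\le\epsilon$ | $\widetilde O(1/\mu)$ |
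| Gradient-span methods, general PL objectives [8] | gap $\le\epsilon$ | $\Omega(\mu^{-1}\log(1/\epsilon))$ |
| Theorems 1, 2: $P_*=0$ | loss gap $\le\epsilon$ | $\Theta(1/\tau+\log\log(1/\epsilon))$ |
| Theorems 1, 2: $P_*>0$, $\epsilon\to0$ | loss gap $\le\epsilon$ | $\Theta\big(\log(1/\epsilon)/\log(1+\tau/\sqrt{P_*})\big)$ |
| Theorem 3: $\epsilon\ge2P_*$ | AUC $\ge1-\epsilon$ | $\Theta(1/\tau)$ |
| Theorem 3: $\epsilon<P_*$ | AUC $\ge1-\epsilon$ | $\infty$ |

However, the known lower bounds do not settle the matter, for three reasons. (i) The strongly convex bound [6] invoked in [1] scales as $\mu^{-1/2}$. Later PL bounds [7, 8] do scale as $\mu^{-1}$, but they restrict the algorithm to gradient information. (ii) Those bounds concern general objectives. An AUC loss is a mean of squares, and it becomes easier to minimize when the model fits well. (iii) A lower bound for a surrogate loss does not imply one for the AUC score.

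This paper addresses all three points.

- First, we give a baseline, FedGN, whose round count adapts to the optimal loss. It does not depend on the number of machines or on the class ratio.
- Second, we prove a matching lower bound for all protocols, simultaneously in $H,\mu,P_*,\Delta$ and $\epsilon$. This is our main result. The hard instances are AUC problems whose scoring model is known to every machine.
- Third, we show that constant communication is possible for the AUC score above the error level $P_*$, and that no number of rounds is enough below it.

## 2 Related Work

**Federated AUC Maximization.** The min-max form of the square loss is due to Ying et al. [3]. Liu et al. [4] used it for deep networks under the PL condition. Federated methods include CODA [2], CODASCA [1], and methods for cyclic client participation [5].

**Lower Bounds for PL and Distributed Optimization.** Yue et al. [7] proved an $\Omega(\mu^{-1}\log(1/\epsilon))$ gradient-oracle bound using chains with geometrically decreasing scales. Bai et al. [8] obtained the corresponding round bound for gradient-span methods, which is the closest earlier result to Theorem 2. Oracle bounds are also known for stochastic PL problems [9] and for federated optimization under interpolation [10]. Without an oracle restriction, Arjevani and Shamir [6] proved a one-round bound and asked for multi-round ones, and Alistarh and Korhonen [11] bounded the total number of bits.

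**Nonlinear Least Squares.** FedGN is Nesterov's modified Gauss–Newton method [12], and we claim no novelty for the step itself. Quadratic convergence under an error bound goes back to [13]. Yudin and Gasnikov [14] recently proved lower complexity bounds for Gauss–Newton methods, and doubly logarithmic lower bounds are known for second-order oracles [15]. Oracle arguments do not apply in our model, where a machine knows its whole local objective and can send any function of it.

**Communication Complexity.** We reduce from pointer chasing [16, 17]. Communication problems have previously been embedded in discrete local search [18]. Our chain borrows the geometric scales of [7], the sign argument of Carmon et al. [19], and the encoding of entire histories used in tree codes [20].

## 3 Preliminaries and Notations

There are $K\ge2$ machines. Machine $k$ holds a distribution $\mathbb P_k$ of labeled examples. The uniform mixture of these distributions has a known positive fraction $p\in(0,1)$. A public model $h(w;x)$, with $w\in\mathbb R^d$, assigns scores. For independent positive and negative examples $x^+,x^-$ from the mixture, put
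$$r(w)=1-h(w;x^+)+h(w;x^-),\qquad P(w)=\mathbb E\,r(w)^2,\qquad \mathrm{err}(w)=\Pr[r(w)\ge1].$$
Thus $\mathrm{err}=1-\mathrm{AUC}$, with ties counted as errors, and $\mathrm{err}\le P$.

Maximizing out the dual variable in the objective of [1] gives
$$\phi(w,a,b)=p(1-p)\big[P(w)-1+(a-\mathbb Eh(w;x^+))^2+(b-\mathbb Eh(w;x^-))^2\big].$$
Setting $a,b$ to the class means shows that the PL condition of [1] implies the one below, with its constant divided by $p(1-p)$.

**Notations.** A function is $H$-smooth if its gradient is $H$-Lipschitz. The letters $c,C$ denote positive universal constants, which may change between occurrences unless they carry a subscript. We write
$$\tau=\frac\mu H,\qquad \mathcal R(\epsilon)=\int_\epsilon^\Delta\frac{d\delta}{\delta\log(1+\tau/\sqrt{P_*+\delta})}.$$

**Assumption 1.**

(i) For every $x$, the function $h(\cdot;x)$ is $H$-smooth and $|h(0;x)|+\|\nabla h(0;x)\|\le d$.

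(ii) $P$ is $\mu$-PL, that is, $\|\nabla P(w)\|^2\ge2\mu(P(w)-\inf P)$ for all $w$.

(iii) $\inf P\le P_*$ and $P(0)-\inf P\le\Delta$.

The bound by $d$ in (i) is used only to count bits.

**Protocols.** In each round, every machine broadcasts a bit string of prescribed length. The string may be any function of the model, the local distribution, earlier messages and shared random bits. At the end, machine 1 outputs $w$. This model includes protocols with a server, since every machine can simulate the server.

Fix $K,H,\mu,P_*,\Delta$ and $\epsilon>0$. Let $\mathsf R_{\rm loss}(\epsilon)$ be the least $R$ such that, for every $p$, there are $R$-round protocols with the following two properties:

- They use $2^{o(d)}$ bits as $d\to\infty$.
- On every instance satisfying Assumption 1, they achieve $P(w)-\inf P\le\epsilon$ with probability at least $2/3$.

Define $\mathsf R_{\rm AUC}(\epsilon)$ in the same way for the goal $\mathrm{err}(w)\le\epsilon$. Either quantity is $\infty$ if no such $R$ exists.

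## 4 FedGN: A Stronger Baseline

The loss of the linearized model depends only on the first two moments of each class. These moments can be collected in one round.

**Algorithm 1: FedGN.** Start at $w=0$ and fix a precision $\eta\in(0,H]$. In each round:

1. Let $\zeta=(h(w;x),\nabla h(w;x))$. Each machine broadcasts rounded values of $\mathbb E_k[\mathbb I_{y=\pm1}\zeta]$ and $\mathbb E_k[\mathbb I_{y=\pm1}\zeta\zeta^\top]$.
2. Every machine computes the same matrix $\widehat\Sigma$ with $\Sigma\preceq\widehat\Sigma\preceq\Sigma+\eta^2I$, where $\Sigma=\mathbb E[(r,\nabla r)(r,\nabla r)^\top]$.
3. Replace $w$ by $w+s$, where $s$ minimizes $\sqrt{(1,s)^\top\widehat\Sigma(1,s)}+H\|s\|^2$.

**Lemma 1** (One round of Algorithm 1). *Let $e(w)=\sqrt{P(w)}-\sqrt{\inf P}$. Under Assumption 1, the next iterate $w_+$ satisfies*
$$e(w_+)\le\frac{24\sqrt{P(w)}}{24\sqrt{P(w)}+\tau}\,e(w)+\eta .$$

**Theorem 1.** *For $\epsilon<\Delta$, FedGN reaches gap $\epsilon$ in $\lceil26\mathcal R(\epsilon)\rceil$ rounds. With the other parameters fixed, its messages have $O(d^2\log d)$ bits. If $P_*=0$, then $\log_2\log(1/\epsilon)+O(1)$ rounds suffice as $\epsilon\to0$.*

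**Remark.** FedGN uses exact local expectations and sends matrices. It identifies the best possible number of rounds, and we make no claim about its sample complexity.

## 5 A Matching Lower Bound

FedGN uses only the first derivatives of the scores at one point per round. A general protocol could describe the local data at a huge number of points.

> *Can unlimited local work and much longer messages save any rounds?*

We show that they save at most a constant factor. The hard instances encode pointer chasing. Party $m\in\{1,2\}$ holds a table $\pi_m:[n]\to[n]$. Let $o(j)=1$ for odd $j$ and $o(j)=2$ for even $j$, and define
$$\mathrm{pt}_0=1,\qquad \mathrm{pt}_j=\pi_{o(j)}(\mathrm{pt}_{j-1}).$$

Call a function an *$H$-square* if it equals $\mathbb E\,g^2$ for a random $H$-smooth function $g$ with finitely many possible values. Suppose that $\pi_m$ determines an $H/2$-smooth function $F_m$ and an $H/2$-square $Q_m=\mathbb E\,g_m^2$. Give machine 1 positive examples with scores $1-F_1\pm g_1$. Give every other machine negative examples with scores $F_2\pm g_2$. The signs are independent and uniform. Then
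$$P=(F_1+F_2)^2+Q_1+Q_2. \tag{1}$$
An input $x$ lists the party, its table, the index of $g_m$ and the sign. The model $h$ is therefore one fixed $H$-smooth function, and only the data depend on the tables.

The following lemma supplies the functions that we place in (1).

**Lemma 2** (A two-party PL chain). *Let $q\in(0,1]$, $T,n\ge2$ and $S=\sum_{j=0}^{T-1}q^{4j}$. In dimension $d=\Theta(T^2\log n)$, each pair of tables defines a function $F=F_0+E_1+E_2$. Here $F_0$ is a $C$-smooth sum of squares of affine functions determined by $\pi_1$, and $E_m$ is determined by $\pi_m$. Moreover:*

*(a) $|E_m|\le CqS$, $\ \|\nabla E_m\|^2\le Cq^2S$ and $\|\nabla^2E_m\|\le Cq$ everywhere.*

*(b) $\min F=0$, $\ F(0)\le19S$, and $F$ is $c_0(1-q)$-PL.*

*(c) For $1\le T_0<T$, a rule that does not use the tables recovers $\mathrm{pt}_{T_0}$ from every $w$ with $F(w)<\frac12(T-T_0)q^{4(T-1)}$.*

*(d) If $q=1$, there are $C$-squares $Q_m$, determined by $\pi_m$, such that $Q_1+Q_2\le F$ and $F^2+Q_1+Q_2$ is $c$-PL.*

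**Remark.** The difficulty is to obtain the PL inequality on the whole space. If each block of variables stored one pointer, a single mistake followed by correct transitions could create a spurious local minimum. We let each block store the entire history, and we add one scalar through which the parties jointly check it. Near an approximately stationary point, only the true history can then activate the next block.

**Theorem 2.** *For all $K\ge2$, $H,\mu,\Delta>0$, $P_*\ge0$ and $0<\epsilon\le c\Delta$,*
$$\mathsf R_{\rm loss}(\epsilon)\ge c\,\mathcal R(\epsilon)-C.$$
*In addition, for $\epsilon<\min\{\Delta,\tau^2\}$,*
$$\mathsf R_{\rm loss}(\epsilon)\ge\log_2\frac{\log(\mathrm e\tau^2/\epsilon)}{\log(\mathrm e\tau^2/\min\{\Delta,\tau^2\})}-C. \tag{2}$$

**Remark.** (i) Theorems 1 and 2 give $1+\mathsf R_{\rm loss}=\Theta(1+\mathcal R)$. For $P_*=0$ they give $\mathsf R_{\rm loss}=\log_2\log(1/\epsilon)+O(1)$. The best worst-case order of convergence per round is thus exactly two.

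(ii) The optimal loss determines the cost of high accuracy. If $\sqrt{P_*}\ge\tau$, each further halving of the gap costs $\Theta(H\sqrt{P_*}/\mu)$ rounds. If $\sqrt{P_*}\ll\tau$, one round yields $\Theta(\log(\tau/\sqrt{P_*}))$ halvings.

(iii) Take $K=2$, $H=P_*=\Delta=1$ and $\mu\le1$ in Appendix D.3. The class means are then constant, the local min-max objectives of [1] are globally $O(1)$-smooth, and $\phi$ is $(\mu/4)$-PL. These instances need $\Omega(\mu^{-1}\log(1/\epsilon))$ rounds. So both the factor $1/\mu$ in the bound for CODASCA and a logarithm of the accuracy are necessary.

## 6 From the Surrogate Loss to the AUC Score

A protocol that cares only about ranking need not minimize $P$ accurately, so Theorem 2 does not apply to it. For this goal the answer is different.

**Theorem 3.** *Let $K\ge2$.*

*(a) If $\epsilon>P_*$, then $\mathsf R_{\rm AUC}(\epsilon)$ is finite. If $\epsilon\ge2P_*$ and $\tau\le1$, then $\mathsf R_{\rm AUC}(\epsilon)\le C(1+\sqrt\Delta/\tau)$, using messages of $O(d^2\log d)$ bits.*

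*(b) If $\epsilon<1/2$, $\tau\le1$ and $\Delta\ge C$, then $\mathsf R_{\rm AUC}(\epsilon)\ge c\sqrt\Delta/\tau$, even when $P_*=0$.*

*(c) If $\epsilon<\min\{P_*,1\}$, then $\mathsf R_{\rm AUC}(\epsilon)=\infty$ for all $H,\mu,\Delta>0$. This holds even under the promise that a minimizer of $P$ has $\mathrm{err}=0$.*

**Remark.** Part (a) gives constant communication with no hidden logarithm, since the accuracy affects only the message length. Part (c) shows that no bounded-round protocol can guarantee an error below $P_*$, the level supplied by the elementary inequality $\mathrm{err}\le P$. Switching to another surrogate does not help, because the protocol is arbitrary.

## 7 Conclusion

We have determined the dimension-free round complexity of FDAM with the square loss under the PL condition. For the loss, the optimal value decides whether the dependence on accuracy is logarithmic or doubly logarithmic. For the AUC score, the same value separates the error levels that can be reached in boundedly many rounds from those that cannot.

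The hard instances use specially designed models, heterogeneous data, and inputs much longer than the parameter vector. Particular architectures or homogeneous data may allow fewer rounds.

## A Auxiliary Lemmas

**Lemma 3** (Corollary 1.3 of [17]). *Consider a randomized two-party protocol with $T_0-1$ alternating messages, in which party 1 speaks first. If it computes $\mathrm{pt}_{T_0}\bmod2$ with error at most $1/3$, then it communicates $\Omega(n/T_0+T_0)$ bits.*

**Lemma 4.** *Fix $T_0$, $p$ and the problem parameters. Suppose that, for all large $n$, each pair of tables gives an instance satisfying Assumption 1, with a common model and $d=\Theta(\log n)$. Suppose that $\pi_1$ determines $\mathbb P_1$, that $\pi_2$ determines the other distributions, and that a fixed rule recovers $\mathrm{pt}_{T_0}$ from every successful output. Then protocols with $2^{o(d)}$ bits need at least $T_0-2$ rounds.*

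*Proof.* Party 1 simulates machine 1, and party 2 simulates the rest. Party 1 sends its round 1 message. Party 2 sends its messages for rounds 1 and 2, party 1 sends those for rounds 2 and 3, and so on. An $R$-round protocol thus yields the parity of $\mathrm{pt}_{T_0}$ within $R+2$ alternating messages. If $R\le T_0-3$, Lemma 3 requires $\Omega(n/T_0)=2^{\Omega(d)}$ bits. ∎

**Lemma 5.** *Let $\Psi\ge0$ be continuous on $\mathbb R^d$. Suppose that it is differentiable with $\|\nabla\Psi\|\ge\sigma>0$ wherever $0<\Psi\le\Psi(w)$. Then for every $t\ge0$ there is $u$ with $\|u-w\|\le t$ and $\Psi(u)\le\max\{\Psi(w)-\sigma t,0\}$.*

*Proof.* For $0<\sigma'<\sigma$, minimize $\Psi(u)+\sigma'\|u-w\|$ over $\|u-w\|\le t$. A minimizer has $\Psi(u)\le\Psi(w)$. It cannot be an interior point with $\Psi(u)>0$, since a short step along $-\nabla\Psi(u)$ would lower the objective. So either $\Psi(u)=0$ or $\Psi(u)\le\Psi(w)-\sigma't$. Let $\sigma'\to\sigma$ and use compactness. ∎

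Applying this to $\Psi=\sqrt{P-\inf P}$ shows that a point with gap $\delta$ lies within $\sqrt{2\delta/\mu}$ of a minimizer.

## B Analysis of FedGN

### B.1 Proof of Lemma 1

Write $\varphi=\sqrt P$. Since $r$ is $2H$-smooth, the triangle inequality in $L^2$ gives
$$\Big|\varphi(w+s)-\sqrt{(1,s)^\top\Sigma(1,s)}\Big|\le H\|s\|^2.$$
Replacing $\Sigma$ by $\widehat\Sigma$ raises the square root by at most $\eta\sqrt{1+\|s\|^2}\le\eta+H\|s\|^2$. Hence
$$e(w_+)\le\inf_u\big\{e(u)+3H\|u-w\|^2\big\}+\eta. \tag{3}$$
This proves the lemma if $e(w)=0$. Otherwise, wherever $e>0$, the PL condition gives
$$\|\nabla\varphi\|^2=\frac{\|\nabla P\|^2}{4\varphi^2}\ge\frac{\mu e}{2\varphi}.$$
So Lemma 5 applies to $\sqrt e$ with $\sigma^2=\mu/(8\varphi(w))$. Take $t=\sigma\sqrt{e(w)}/(3H+\sigma^2)$. The infimum in (3) is then at most
$$\big(\sqrt{e(w)}-\sigma t\big)^2+3Ht^2=\frac{3H}{3H+\sigma^2}\,e(w),$$
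which is the claimed bound. ∎

### B.2 Main Proof of Theorem 1

Set $\delta_0=\Delta$ and
$$\beta_t=\frac{\tau}{25\sqrt{P_*+\delta_t}},\qquad\delta_{t+1}=\frac{\delta_t}{1+\beta_t}.$$
We show by induction that the gap after $t$ rounds is at most $\delta_t$. Put $\bar e_t=\sqrt{\inf P+\delta_t}-\sqrt{\inf P}$, which is at least $\delta_t/(2\sqrt{P_*+\Delta})$. Over any fixed number of rounds, Lemma 1 gives
$$e(w_{t+1})\le\frac{\bar e_t}{1+25\beta_t/24}+\eta\le\frac{\bar e_t}{1+\beta_t},$$
provided $\eta$ is small enough in terms of the parameters, independently of $d$. The gap equals $e(e+2\sqrt{\inf P})$, so it is at most $\delta_{t+1}$.

For $\delta\in[\delta_{t+1},\delta_t]$,
$$1+\frac{\tau}{\sqrt{P_*+\delta}}\le1+25\beta_t\sqrt{1+\beta_t}\le(1+\beta_t)^{26}.$$
The integral defining $\mathcal R$ is therefore at least $1/26$ over this interval. It follows that $\delta_t\le\epsilon$ once $t\ge26\mathcal R(\epsilon)$.

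If $P_*=0$, a number of rounds independent of $\epsilon$ gives $\varphi\le\tau/50$. Lemma 1 gives $\varphi(w_+)\le24\varphi(w)^2/\tau+\eta$. For small enough $\eta$, a further $t$ rounds therefore give $25\varphi/\tau\le2^{-2^t}$.

It remains to count bits. Comparing with $s=0$ in step 3 gives $H\|s\|^2\le\sqrt{P_*+\Delta}+H$, so the iterates are bounded independently of $d$. All transmitted moments are then $O(d^2)$. By independence of $x^+$ and $x^-$, each entry of $\Sigma$ is a quadratic polynomial in these moments. Thus $O(\log d)$ bits per moment give a symmetric estimate within $\eta^2/2$ of $\Sigma$ in operator norm. Adding $\eta^2I/2$ produces $\widehat\Sigma$. ∎

## C Proof of Lemma 2

### C.1 Codes and Gates

Let $N=\lceil16T\log n\rceil$. For every word $\sigma\in[n]^j$ with $1\le j\le T$, fix $u_\sigma\in\{\pm N^{-1/2}\}^N$ so that distinct words of equal length have codewords at distance greater than 1. Such a choice exists: a random pair fails with probability at most $\mathrm e^{-N/8}$ by Hoeffding's inequality, and each length has fewer than $n^{2T}/2$ pairs.

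Put $\sigma_0=1$. Call a word *$m$-valid* if $\sigma_i=\pi_m(\sigma_{i-1})$ at all of its positions with $o(i)=m$. The only word of length $j$ that is valid for both parties is $(\mathrm{pt}_1,\dots,\mathrm{pt}_j)$. Write $u_j$ for its codeword.

Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. For $v\in\mathbb R^N$, with sums over $\sigma\in[n]^j$, define
$$A_j(v)=\sum_{o(j+1)\text{-valid}}\chi(4\|v-u_\sigma\|),\qquad U_j(v)=\sum_{o(j+1)\text{-valid}}\chi(4\|v-u_\sigma\|)\,u_{(\sigma,\pi_{o(j+1)}(\sigma_j))}\qquad(j<T),$$
$$B_j(v)=\sum_{o(j)\text{-valid}}\chi(8\|v-u_\sigma\|)\qquad(j\le T).$$
The balls of radius $1/2$ around the codewords of length $j$ are disjoint. Consequently:

- $\|U_j\|=A_j\le1$, $\ 0\le B_j\le1$ and $\|\nabla B_j\|\le16$.
- The maps $A_j,B_j,U_j$ and every coordinate of $\sqrt N\,U_j$ have first and second derivatives bounded by $C$.
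- If $A_j(v)>0$ and $B_j(v)>0$, then $\|v-u_j\|<1/4$.

### C.2 The Chain

Block $j\in[T]$ consists of $w_j\in\mathbb R^N$ and $z_j\in\mathbb R$. Put
$$s_j=q^{2j-2},\qquad t_j=q^{2j-1},\qquad\hat w_j=w_j/s_j,\qquad\hat z_j=z_j/t_j.$$
Let $\psi(v)=\chi(\|v\|/4)$ and $\theta(z)=1-\chi(4z)$. Then $\|\nabla\psi\|\le1/2$ and $0\le\theta'\le8$. Also $\theta=0$ below $1/4$ and $\theta=1$ above $1/2$. Define
$$\rho_1=w_1-u_1,\qquad\rho_{j+1}=w_{j+1}-s_{j+1}\psi(w_{j+1}/t_j)\,\theta(\hat z_j)\,U_j(\hat w_j),$$
$$\tilde\rho_j=z_j-t_j\psi(z_j/s_j)B_j(\hat w_j),\qquad V_j=18t_js_{j+1}\big(1-\theta(\hat z_j)A_j(\hat w_j)\big),$$
with $V_T=0$. For $M=2400$, set
$$Q=\sum_{j=1}^T\big(\|\rho_j\|^2+M\tilde\rho_j^2\big),\qquad F=Q+\sum_{j=1}^TV_j.$$
Write $G_j=\|\rho_{j+1}\|^2+V_j$ for $j<T$, and $G_T=0$. Block $j$ appears only in $\|\rho_j\|^2$, $M\tilde\rho_j^2$ and $G_j$.

Let $\gamma_j=\|\nabla_{(w_j,z_j)}F\|$. Call block $j$ *locked* if $\|\hat w_j-u_j\|<1/8$ and $|\hat z_j-1|<1/8$. Regard block 0 as locked.

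**Lemma 6.** *For every $j\in[T]$:*

*(i) $\|\rho_j\|^2+M\tilde\rho_j^2+V_j\le C(\gamma_j^2+t_j^2)$.*

*(ii) If block $j-1$ is locked, $\|\rho_j\|<s_j/8$ and $|\tilde\rho_j|<t_j/8$, then block $j$ is locked.*

*(iii) If block $j-1$ is locked and $\gamma_j\le t_j/200$, then block $j$ is locked.*

*(iv) If blocks $j-1$ and $j$ are locked, then $V_j=0$ and $\|\rho_j\|^2+M\tilde\rho_j^2\le\gamma_j^2/4$.*

*Proof.* (i) The Jacobian $J_j$ of $\rho_j$ with respect to $w_j$ satisfies $\|J_j-I\|\le1/2$. Likewise $\partial_{z_j}\tilde\rho_j\ge1/2$. Where the respective cutoffs $\psi$ are nonzero, $\|\rho_{j+1}\|\le9t_j$ and $|\tilde\rho_j|\le9s_j$. For $j<T$, it follows that
$$\partial_{z_j}G_j=-\frac{s_{j+1}\theta'(\hat z_j)}{t_j}\big(2\psi\langle\rho_{j+1},U_j\rangle+18t_jA_j\big)\in[-288t_j,\,0]. \tag{4}$$
The same bounds give $\|\nabla_{w_j}(G_j+M\tilde\rho_j^2)\|\le Ct_j$. Therefore
$$M|\tilde\rho_j|\le\gamma_j+288t_j,\qquad\|\rho_j\|\le\gamma_j+Ct_j. \tag{5}$$
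Since $V_j\le18t_j^2$, (i) follows.

(ii) The hypotheses give $\|w_j\|<9s_j/8$ and $|z_j|<9t_j/8$, so the cutoffs in $\rho_j$ and $\tilde\rho_j$ equal 1. As the preceding block is locked, $\rho_j=s_j(\hat w_j-u_j)$. Hence $\|\hat w_j-u_j\|<1/8$. This gives $B_j=1$ and $\tilde\rho_j=t_j(\hat z_j-1)$.

(iii) By (5), $|\tilde\rho_j|<t_j/8$. So $\tilde\rho_j=t_j(\hat z_j-B_j(\hat w_j))$ in a neighborhood of the point. There are two cases.

- If $B_j=0$, then $\hat z_j<1/8$, and $G_j$ is locally independent of block $j$.
- If $B_j>0$, then $\hat w_j$ is at distance less than $1/4$ from an $o(j)$-valid codeword. There $A_j$ and $U_j$ are locally constant, and they vanish unless this codeword is $u_j$.

In both cases $\nabla_{w_j}G_j=0$, and $\partial_{z_j}G_j=0$ unless $\|\hat w_j-u_j\|<1/4$. The derivatives of $M\tilde\rho_j^2$ cancel in the combination
$$Z:=\nabla_{w_j}F+q\,(\partial_{z_j}F)\nabla B_j=2J_j^\top\rho_j+q\,(\partial_{z_j}G_j)\nabla B_j.$$
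If the last term vanishes, then $\|Z\|\ge\|\rho_j\|$. Otherwise $\|\hat w_j-u_j\|<1/4$. In that case $J_j=I$, $\rho_j=s_j(\hat w_j-u_j)$, and $\nabla B_j$ is a nonpositive multiple of $\hat w_j-u_j$. By (4), the two terms point in the same direction, so again $\|Z\|\ge\|\rho_j\|$.

Thus $\|\rho_j\|\le17\gamma_j<s_j/8$, and (ii) applies.

(iv) Locally $V_j=0$, and $F$ depends on block $j$ only through $\|w_j-s_ju_j\|^2+M(z_j-t_j)^2$. ∎

### C.3 Main Proof of Lemma 2

(a) Let $F_0=\|w_1-u_1\|^2+\sum_{j\ge2}\|w_j\|^2+M\sum_jz_j^2$. The remaining terms of $F$ are
$$M(\tilde\rho_j^2-z_j^2)=qs_j^2M\big[-2v\psi(v)B_j+q\psi(v)^2B_j^2\big],\qquad v=z_j/s_j,$$
$$G_j-\|w_{j+1}\|^2=qt_j^2\big[-2\psi(v)\theta\langle v,U_j\rangle+q\psi(v)^2\theta^2A_j^2+18(1-\theta A_j)\big],\qquad v=w_{j+1}/t_j.$$
Assign the first term to $E_{o(j)}$ and the second to $E_{o(j+1)}$. Each bracket and its first two derivatives in the normalized variables are bounded by $C$. So each term has absolute value at most $Cqs_j^2$, gradient norm at most $Cqs_j$, and Hessian norm at most $Cq$. Every block appears in at most three terms, which proves (a).

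(b) We have $F\ge0$, with equality when $\hat w_j=u_j$ and $\hat z_j=1$ for all $j$. At the origin, $Q=1$ and $\sum_jV_j\le18S$.

If all blocks are locked, Lemma 6(iv) gives $F\le\|\nabla F\|^2/4$. Otherwise let $j$ be the first unlocked block. Lemma 6(iii) gives $\gamma_j>t_j/200$. For $q<1$, apply (iv) to the earlier blocks and (i) to the others:
$$F\le C\|\nabla F\|^2+C\sum_{i\ge j}t_i^2\le\frac C{1-q}\|\nabla F\|^2.$$
For $q=1$, the PL claim in (b) is vacuous.

(c) Suppose that $j<T$ and $\|\hat w_j-u_j\|\ge1/4$. If $\theta A_j=0$, then $V_j\ge q^{4j}$. Otherwise $\hat z_j>1/4$ and $B_j=0$, so $M\tilde\rho_j^2\ge q^{4j}$.

Under the hypothesis of (c), more than half of the blocks $T_0,\dots,T-1$ therefore satisfy $\|\hat w_j-u_j\|<1/4$. Decode each of these $T-T_0$ blocks to its nearest codeword, and take a majority vote on letter $T_0$.

(d) Let $q=1$. Choose a uniform index $i\in[N]$ and independent signs $\varepsilon_j,\varepsilon_j'$. The random function
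$$\sum_{j:\,o(j)=m}\big(\varepsilon_j\sqrt N\,\rho_{j,i}+\varepsilon_j'\sqrt M\,\tilde\rho_j\big)$$
is $C$-smooth and determined by $\pi_m$. Let $Q_m$ be $\eta_0$ times its mean square, for a small universal constant $\eta_0\le1/64$. Then $Q_1+Q_2=\eta_0Q\le F$. Put $P_0=F^2+\eta_0Q$.

Suppose first that some block is unlocked. Lemma 6(ii) and (iii), applied to the first such block, give $F\ge1/64$ and $\|\nabla F\|\ge1/200$. The residuals have a bounded joint Jacobian, so $\|\nabla Q\|\le C\sqrt Q\le8CF$. For small enough $\eta_0$, we get $\|\nabla P_0\|\ge F/200$, while $P_0\le2F^2$.

If all blocks are locked, then $F=Q$ locally, and
$$\|\nabla P_0\|^2=(2Q+\eta_0)^2\|\nabla Q\|^2\ge4Q(2Q+\eta_0)^2\ge4\eta_0P_0 .$$
In both cases the PL inequality holds with a universal constant. ∎

## D Proof of Theorem 2

We use three families of the form (1), one for each range of the integral. In each family, scores and their gradients at the origin are $O(\sqrt d)$ for fixed parameters. The normalization in Assumption 1(i) therefore holds for large $n$.

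We also use the following rescaling. Replacing $F_m(w)$ and $g_m(w)$ by $\Gamma F_m(w/\xi)$ and $\Gamma g_m(w/\xi)$ multiplies the smoothness by $\Gamma/\xi^2$, the PL constant by $\Gamma^2/\xi^2$, and all losses by $\Gamma^2$. Any parameters $(H_0,\mu_0)$ can thus be changed to $(H,\mu)$, with $\Gamma=\tau H_0/\mu_0$.

### D.1 Small Residuals

We prove (2). By rescaling, assume $H=\mu=1$. For a small universal constant $c_1$, use the scales
$$s_1=\tfrac12\sqrt{\min\{\Delta,1\}},\qquad s_{j+1}=c_1s_j^2.$$
On $(\mathbb R^N)^T$, define
$$\Phi_1=s_1u_1,\qquad\Phi_{j+1}(w)=s_{j+1}U_j(w_j/s_j),\qquad P=2\|w-\Phi(w)\|^2.$$
This has the form (1), with $F_m=0$ and
$$g_m=\sqrt{2N}\sum_{j:\,o(j)=m}\varepsilon_j\,(w_j-\Phi_j(w))_i$$
for a uniform $i$ and independent signs. The Hessian of $g_m$ is block diagonal with norm at most $Cc_1\le1/2$.

Also $\|D\Phi\|\le Cc_1\le1/2$. Hence $\|\nabla P\|^2\ge4\|w-\Phi(w)\|^2=2P$, and $P(0)=2s_1^2\le\Delta$. The point $w^*=(s_ju_j)_j$ is fixed by $\Phi$, so $\min P=0$ and $P(w)\ge\|w-w^*\|^2/2$.

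Let $T$ be the largest index with $s_T^2>8\epsilon$, or $T=0$ if there is none. If $T\ge1$, a successful output has $\|w_T/s_T-u_T\|<1/2$, which determines $\mathrm{pt}_T$. Lemma 4 gives $\mathsf R_{\rm loss}\ge T-2$. Finally,
$$(c_1s_1)^{2^{T+1}}=c_1^2s_{T+1}^2\le8c_1^2\epsilon\le\epsilon/\mathrm e.$$
Taking logarithms twice gives (2).

### D.2 Large Residuals

Use Lemma 2 with $q=1$. In (1), take $F_1=F_0+E_1$, $F_2=E_2$, and the squares from part (d). The resulting loss has minimum 0, is $c$-PL, and is at most $400T^2$ at the origin. The model is $C$-smooth. Rescale it to the parameters $(H,\mu)$, so that $\Gamma=C\tau$.

Let $T$ be the largest even integer not exceeding $\sqrt\Delta/(20\Gamma)$, and suppose that $T\ge2$. The initial gap is then at most $\Delta$. If the rule in part (c) fails for $T_0=T/2$, then $F\ge T/4$, and so
$$\mathbb E\,r=\Gamma F\ge\sqrt\Delta/160. \tag{6}$$
Such a point has gap greater than $\epsilon$ whenever $\epsilon<\Delta/160^2$. Lemma 4 gives
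$$\mathsf R_{\rm loss}\ge c\sqrt\Delta/\tau-C. \tag{7}$$
If $T<2$, this bound is trivial.

### D.3 A Positive Optimal Loss

**Lemma 7.** *There are universal constants $C_1\ge1$ and $c_2\le1/19$ with the following property. Let $P_*>0$ and*
$$q=\big(1+C_1\tau/\sqrt{P_*}\big)^{-1},\qquad\lambda=\frac{\mu}{c_0(1-q)}.$$
*If $\lambda\xi^2\le c_2(1-q)P_*$, then $P_*+\lambda\xi^2F(w/\xi)$ is $\mu$-PL and equals $Q_1+Q_2$, where $Q_m$ is an $H/2$-square determined by $\pi_m$.*

*Proof.* The PL claim follows from Lemma 2(b). Put $\widetilde E_m=\lambda\xi^2E_m(\cdot/\xi)$. Since $S\le1/(1-q)$, Lemma 2(a) gives, for small $c_2$,
$$|\widetilde E_m|\le P_*/4,\qquad\|\nabla\widetilde E_m\|^2\le C\lambda q^2P_*,\qquad\|\nabla^2\widetilde E_m\|\le C\lambda q.$$
Thus $g_m=(P_*/2+\widetilde E_m)^{1/2}$ has Hessian norm at most
$$\frac{C\lambda q}{\sqrt{P_*}}=\frac{CH}{c_0C_1}\le\frac H2$$
for large $C_1$. The remaining term $\lambda\xi^2F_0(\cdot/\xi)$ is a sum of squares of affine functions. Add these affine functions to $g_1$ with independent random signs. This does not change its Hessian. ∎

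Let $D=\min\{\Delta,P_*\}$. Use Lemma 7 in (1), with $F_m=0$ and $\lambda\xi^2=c_2(1-q)D$. The minimum of the loss is $P_*$, and the initial gap is at most $19c_2D\le\Delta$.

Take $T=T_0+L$, where $L=\lceil1/\log(1/q)\rceil$. Then $q^{4(L-1)}\ge\mathrm e^{-4}$ and $(1-q)L\ge1/2$. By Lemma 2(c), every point with gap below $c_3Dq^{4T_0}$ determines $\mathrm{pt}_{T_0}$, where $c_3=c_2\mathrm e^{-4}/4$.

Choose $T_0$ as large as possible subject to $c_3Dq^{4T_0}>\epsilon$. Since $\log(1/q)\le C_1\log(1+\tau/\sqrt{P_*})$, Lemma 4 gives
$$\mathsf R_{\rm loss}\ge c\,\frac{\log(D/\epsilon)}{\log(1+\tau/\sqrt{P_*})}-C\qquad\text{whenever }\epsilon\le c_3^2D. \tag{8}$$

### D.4 Main Proof of Theorem 2

Assume $\epsilon<\min\{c_3^2,160^{-2}\}\Delta$. Split the integral $\mathcal R(\epsilon)$ into three ranges, any of which may be empty.

- **$P_*\le\delta\le\tau^2$.** The integrand is at most $C/(\delta\log(\mathrm e\tau^2/\delta))$. By (2), this range contributes at most $C(\mathsf R_{\rm loss}+1)$.
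- **$\delta\ge\max\{P_*,\tau^2\}$.** The integrand is at most $C/(\tau\sqrt\delta)$. By (7), the same bound holds.
- **$\delta\le P_*$.** This range contributes at most $C\log(D/\epsilon)/\log(1+\tau/\sqrt{P_*})$. If $\epsilon\le c_3^2D$, use (8). Otherwise $D=P_*<\Delta$, the contribution is at most $C(1+\sqrt\Delta/\tau)$, and (7) applies.

Summing gives $\mathcal R(\epsilon)\le C(\mathsf R_{\rm loss}+1)$. ∎

## E Proof of Theorem 3

**Part (a).** Finiteness follows from Theorem 1 and $\mathrm{err}\le P$.

Now let $\epsilon\ge2P_*$ and $\tau\le1$. Run FedGN to gap $\epsilon_0=\max\{P_*,\tau^2/100\}$. Above $\epsilon_0$, the integrand of $\mathcal R$ is at most $C/(\tau\sqrt\delta)$, so this takes at most $C(1+\sqrt\Delta/\tau)$ rounds. If $\epsilon_0=P_*$, then $\mathrm{err}\le2P_*\le\epsilon$ and we are done.

Otherwise, Lemma 5 gives a minimizer $w+s^*$ with $s^*$ in the ball $\mathcal B=\{s:H\|s\|^2\le1/50\}$. In one more round, the machines broadcast the labels, scores and score gradients at $w$ of independent examples from the mixture. Shared random bits choose the machine that supplies each example. Round the values so that each positive–negative pair gives an affine function $\hat r(s)$ with
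$$|\hat r(s)-r(w+s)|\le0.1\qquad(s\in\mathcal B).$$
This takes $O(d\log d)$ bits per example. Output $w+\hat s$, where $\hat s\in\mathcal B$ minimizes the empirical frequency of $\hat r(s)\ge0.9$ over disjoint pairs.

These events are halfspaces in the $d+1$ coefficients of $\hat r$. For $n'$ independent pairs, their empirical frequencies have expected uniform error at most $C\sqrt{d/n'}$ [21, Theorem 8.3.23]. So $O(d/(p(1-p)\epsilon^2))$ examples give uniform error at most $0.1\epsilon$ with probability at least $2/3$. On this event,
$$\mathrm{err}(w+\hat s)\le\Pr[\hat r(\hat s)\ge0.9]\le\Pr[r(w+s^*)\ge0.8]+0.2\epsilon\le\frac{P_*}{0.64}+0.2\epsilon\le\epsilon.$$

**Part (b).** Use the instances of Appendix D.2. The residual $r$ is symmetric about its mean. If decoding fails and $\Delta>160^2$, then (6) gives $\Pr[r>1]\ge1/2$. Every output with $\mathrm{err}<1/2$ therefore determines the pointer, so the bound (7) also holds for $\mathsf R_{\rm AUC}$. Its additive constant is absorbed when $\Delta\ge C$ and $\tau\le1$.

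**Part (c).** Choose $\nu$ with $\epsilon<\nu<\min\{P_*,1\}$, and put $\kappa=\sqrt{2/(1-\nu)}$. Choose $P'\in(0,P_*-\nu]$ with $\kappa\sqrt{P'}\le1/2$.

Fix any $T\ge2$. Apply Lemma 7 with the parameters $H/\kappa$, $\mu$ and $P'$, and with a scale $\xi$ to be chosen small. Write
$$\widehat F=\xi^2F(\cdot/\xi)=\widehat F_1+\widehat F_2,$$
where $\widehat F_m$ is $C$-smooth and determined by $\pi_m$. The lemma provides $g_1,g_2$ with $\mathbb E\,g_1^2+\mathbb E\,g_2^2=P'+\lambda\widehat F$.

Choose $\beta>0$ so that each $\beta\widehat F_m$ is $H/2$-smooth, and set $\omega=\beta\xi^2q^{4T}/4$. All negative examples have score $\beta\widehat F_2$ and are held by machines $2,\dots,K$. There are three kinds of positive examples:

| Holder | Share of all positives | Score |
|---|---|---|
| machine 1 | $\nu$ | $\omega-\beta\widehat F_1$ |
| machine 1 | $(1-\nu)/2$ | $1-\beta\widehat F_1\pm\kappa g_1$ |
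| other machines | $(1-\nu)/2$ | $1+\beta\widehat F_2\pm\kappa g_2$ |

These shares are realized with $p=2/(K(1+\nu))$. The model is $H$-smooth, and $P=\Lambda(\widehat F)$, where
$$\Lambda(t)=\nu(1-\omega+\beta t)^2+\tfrac{1-\nu}2\beta^2t^2+P'+\lambda t.$$
For small $\xi$ we have $\omega<1$. Then $\Lambda$ is convex, and $\Lambda'\ge\lambda$ on $[0,\infty)$. Since $\lambda\widehat F$ is $\mu$-PL,
$$\|\nabla P\|^2\ge\frac{2\mu}\lambda\Lambda'(\widehat F)^2\,\widehat F\ge2\mu\Lambda'(\widehat F)\,\widehat F\ge2\mu\big(P-\Lambda(0)\big).$$
Also $\min P=\Lambda(0)\le\nu+P'\le P_*$, and the initial gap tends to 0 with $\xi$. So Assumption 1 holds for small $\xi$.

At the minimizer, pairs of the first kind have residual $1-\omega<1$. All other residuals have absolute value at most $\kappa\sqrt{P'}+O(\xi)$, where the constant may depend on $d$. Choosing $\xi$ small enough for each $n$ therefore gives $\mathrm{err}=0$ at the minimizer.

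Finally, an output with $\mathrm{err}\le\epsilon<\nu$ must rank the pairs of the first kind correctly. This means $\beta\widehat F<\omega$, that is, $F(w/\xi)<q^{4T}/4$. By Lemma 2(c), the output determines $\mathrm{pt}_{T-1}$. Lemma 4 gives $\mathsf R_{\rm AUC}(\epsilon)\ge T-3$, and $T$ was arbitrary. ∎
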